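# Dimension bounds and a-posteriori enclosures for active sets in optimal control with state and control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the set where the state constraint is active in a linear-quadratic elliptic control problem with pointwise state and control bounds in dimension $n\in\{2,3\}$. Our hypotheses concern only the data: a Hölder continuous target, smooth state bounds that are compatible with the control bounds, and a Slater point. We prove that, outside the zero set of an explicit function of the data, the boundary of the active set has Hausdorff dimension less than $n$. This zero set has to be excluded. The same bound holds for the biharmonic obstacle problem in every dimension, wherever the bilaplacian of a smooth obstacle does not vanish. We then turn a-posteriori bounds for the state into inner and outer enclosures of the active set. Under a non-degeneracy condition on the data, the volume between the enclosures is bounded by a power of the error bound. Without that condition, we determine the absolutely continuous part of the multipliers and bound the dimension of their singular part. We also show that piecewise quadratics on suitable meshes with $N$ cells reach an order $N^{-s}$ with $s>2/n$, if the state equation is solved exactly.

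**Mathematics Subject Classification** Primary 49N60; Secondary 35R35 · 49M25 · 65N15

## 1 Introduction

We are concerned with the minimization of

$$J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to

$$Ay:=-\Delta y+y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega, \tag{1.2}$$

$$u_a\le u\le u_b\quad\text{a.e. in }\Omega, \tag{1.3}$$

$$y_a\le y\le y_b\quad\text{in }\Omega. \tag{1.4}$$

We write $U_{ad}$ for the set of $u\in L^2(\Omega)$ satisfying (1.3), and $S$ for the solution operator of (1.2). Two assumptions are in force throughout.

**Assumption 1** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polygon or polyhedron, $\alpha>0$, and $-\infty\le u_a<u_b\le\infty$ are constants. For some $\beta\in(0,\frac12]$ we have $y_d\in C^{0,\beta}(\bar\Omega)$ and $y_a,y_b\in C^{4,\beta}(\bar\Omega)$. Moreover,

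$$u_a<Ay_i<u_b\quad\text{on }\bar\Omega,\qquad i\in\{a,b\}. \tag{1.5}$$

**Assumption 2** There are $\hat u\in U_{ad}$ and $\tau>0$ such that $\hat y=S\hat u$ satisfies $y_a+\tau\le\hat y\le y_b-\tau$.

For constant state bounds, (1.5) only asks that $y_a$ and $y_b$ lie in $(u_a,u_b)$. The problem has a unique solution $(\bar y,\bar u)$. Its slacks and active sets are

$$w_a=\bar y-y_a,\qquad w_b=y_b-\bar y,\qquad \Lambda_i=\{x\in\bar\Omega:w_i(x)=0\}.$$

Rösch and Wachsmuth [21] derived a computable bound for the finite element error in control and state; see also [20]. Their bound needs no assumption on the unknown solution. They also display computed active sets, for which it gives no guarantee. A small error in the state proves that the constraint is inactive where the discrete slack is large. By itself it does not prove that the constraint is active anywhere.

Little is known about the sets $\Lambda_i$ themselves. The description of the multiplier by Bergounioux and Kunisch [2] presupposes an active set with smooth boundary. Without control bounds the problem is a fourth-order obstacle problem, see [6]. For the biharmonic operator, Caffarelli and Friedman [10] studied the planar free boundary near points where the Laplacian of the slack is positive. Aleksanyan [1] proved regularity under flatness and accessibility assumptions on the solution. To our knowledge, it was not known under conditions on the data alone that the free boundary is even a Lebesgue null set.

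For second-order obstacle problems, in contrast, one has measure estimates [9,16], convergence of discrete free boundaries [7], and computable barrier sets [19]. These results rest on comparison arguments, which fail for fourth-order operators.

Our aim is to obtain results of these three kinds for (1.1)–(1.4). They involve the known functions

$$f_a=y_a+\alpha A^2y_a-y_d,\qquad f_b=y_d-y_b-\alpha A^2y_b,\qquad m_i(t)=|\{x\in\Omega:|f_i(x)|\le t\}|. \tag{1.6}$$

We call the data *non-degenerate* if

$$m_i(t)\le Ct^\theta\quad\text{for some }\theta>0,\text{ all }t>0\text{ and }i\in\{a,b\}. \tag{1.7}$$

This holds, for instance, if each $f_i$ has no zero in $\bar\Omega$ or is a nonzero polynomial. Condition (1.7) is used only where it is mentioned. Under Assumptions 1 and 2 we prove the following.

1. There is $\delta>0$ such that $\partial\Lambda_i\cap\{f_i\neq0\}$ has Hausdorff dimension at most $n-\delta$. The multiplier equals $f_i\chi_{\Lambda_i}\,dx$ plus a measure carried by a set of dimension at most $n-\delta$. For non-degenerate data, all of $\partial\Lambda_i$ has upper Minkowski dimension less than $n$ (Theorem 3.8).
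2. Every bound $\|\bar y-y_h\|_{L^\infty(\Omega)}\le\eta$ yields sets $I_{i,h}\subset\Lambda_i\subset O_{i,h}$ that are determined by $y_h$, $\eta$ and the data. For non-degenerate data, $|O_{i,h}\setminus I_{i,h}|$ is bounded by a positive power of $\eta$ (Theorem 4.1).
3. There are bisection meshes with $O(N)$ cells on which piecewise quadratics approximate control and adjoint state in $L^2(\Omega)$ with an order $N^{-s}$, $s>2/n$. A discretization with exact state equation has the same order (Theorem 5.4). This exceeds the order $N^{-2/n}$ that linear elements attain for smooth functions.

The main obstacle is that the slack has no fixed order of growth at the free boundary. Orders $2$ and $3$ both occur in one dimension, whereas the equation provides only a lower bound of order $4$. Hence the usual proof that the free boundary has a hole at every scale breaks down. We show instead that each scale *without* a hole makes the slack drop by a very large factor. The lower bound then leaves room for only a limited proportion of such scales.

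The lower bound is a local version of the energy method of Bernis [3]. The step from many holes to small dimension is due to Koskela and Rohde [17]. A related alternative between scales appears in Bourgain's theorem on harmonic measure [5].

Section 2 reformulates the optimality system. The dimension bound is proved in Sect. 3. Section 4 treats the enclosures and Sect. 5 the order of convergence. Two examples are given in Sect. 6.

## 2 Optimality system and discretization

Unless stated otherwise, constants $c,C>0$ depend only on the data, which include $\hat u$ and $\tau$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $z^\pm=\max(\pm z,0)$. The projection of $\mathbb R$ onto $[u_a,u_b]$ is denoted by $P$.

### 2.1 The continuous problem

Since $\Omega$ is convex, $S$ maps $L^2(\Omega)$ continuously into $V=H^2(\Omega)\cap H_0^1(\Omega)\subset C^{0,1/2}(\bar\Omega)$, see [15].

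**Theorem 2.1** *There are $\bar p\in L^2(\Omega)$ and finite measures $\bar\mu_i\ge0$ with $\operatorname{supp}\bar\mu_i\subset\Lambda_i$ such that*

$$(\bar p,A\varphi)=(\bar y-y_d,\varphi)+\langle\bar\mu_b-\bar\mu_a,\varphi\rangle\quad\forall\varphi\in V, \tag{2.1}$$

$$(\alpha\bar u+\bar p,u-\bar u)\ge0\quad\forall u\in U_{ad}. \tag{2.2}$$

See [11] and [21, Theorem 2.3]. We fix any such triple and put $v=-\bar p/\alpha$. Then (2.2) means $\bar u=P(v)$.

**Lemma 2.2** *We have $\|\bar y\|_{H^2(\Omega)}+\bar\mu_a(\bar\Omega)+\bar\mu_b(\bar\Omega)\le C$. There is $R\in(0,1]$, depending only on the data, with the following property. If $w_i(x_0)\le\tau/2$, then $\bar B_{3R}(x_0)$ lies in $\Omega$ and does not meet the other active set.*

*Proof* The inequality $J(\bar y,\bar u)\le J(\hat y,\hat u)$ bounds $\|\bar u\|$, and hence $\|\bar y\|_{H^2(\Omega)}$. By (2.1) and (2.2),

$$\tau\big(\bar\mu_a(\bar\Omega)+\bar\mu_b(\bar\Omega)\big)\le\langle\bar\mu_b-\bar\mu_a,\bar y-\hat y\rangle\le\alpha(\bar u,\hat u-\bar u)-(\bar y-y_d,\bar y-\hat y)\le C.$$

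By Hölder continuity we can choose $R$ such that $w_i(x_0)\le\tau/2$ implies $w_i<\tau$ on $\bar B_{3R}(x_0)\cap\bar\Omega$. The claim follows because $w_i\ge\tau$ on $\Gamma$ and $w_a+w_b\ge2\tau$. □

Let $\Phi$ be the positive, radially decreasing fundamental solution of $A$ in $\mathbb R^n$, and let $U_i=\Phi*\bar\mu_i$. The next proof follows the potential-theoretic arguments of [10,12].

**Lemma 2.3** *We have $\bar p=U_b-U_a+p_0$ with $\|p_0\|_{H^2(\Omega)}\le C$. Moreover, $\|\bar p\|_{L^\infty(\Omega)}\le C$.*

*Proof* Take $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ where $\operatorname{dist}(x,\Gamma)\ge R$. The function $\bar p-\chi(U_b-U_a)$ solves the homogeneous Dirichlet problem, in the sense of (2.1), with a right-hand side bounded in $L^2(\Omega)$. Since $U_i$ is smooth away from $\Lambda_i$, the first claim follows.

Near $\Lambda_b$ the representative $U_b-U_a+p_0$ is lower semicontinuous. Suppose that it exceeds $-\alpha Ay_b$ at some $x_0\in\Lambda_b$. Then $v<Ay_b$ near $x_0$, and (1.5) gives $Aw_b=Ay_b-P(v)>0$ there. This contradicts the strong maximum principle, because $w_b\ge0=w_b(x_0)$. Hence $U_b\le C$ on $\Lambda_b$.

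For $x\in\Omega$ let $x_0$ be a nearest point of $\operatorname{supp}\bar\mu_b$, if this set is nonempty. Then $|x_0-\xi|\le2|x-\xi|$ for all $\xi$ in the support, so $\Phi(x-\xi)\le C\Phi(x_0-\xi)$. Thus $U_b(x)\le CU_b(x_0)\le C$. The same argument applies to $U_a$. □

### 2.2 A fourth-order equation for the slack

The control constraints can now be absorbed into a coefficient. Set

$$q_a=v-Ay_a,\qquad q_b=Ay_b-v.$$

**Lemma 2.4** *There are a constant $K\ge1$ and measurable functions $\sigma_i$ with $1\le\sigma_i\le K$ such that $q_i=\sigma_iAw_i$ in $\Omega$. Outside the other active set,*

$$\alpha Aq_i=\bar\mu_i-(f_i+w_i) \tag{2.3}$$

*holds in the sense of distributions. Without control constraints one can take $K=1$.*

*Proof* By (1.5) there is $d_0>0$ with $u_a+d_0\le Ay_i\le u_b-d_0$. We have $Aw_a=P(v)-Ay_a$ and $Aw_b=Ay_b-P(v)$. Therefore $Aw_i$ and $q_i$ have the same sign, and

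$$\min(|q_i|,d_0)\le|Aw_i|\le|q_i|.$$

By Lemma 2.3, $q_i$ is bounded, which gives $\sigma_i$ and $K$. Equation (2.3) is (2.1) rewritten with (1.6). □

In the interior of $\Lambda_i$ we have $Aw_i=0$, hence $q_i=0$, and so

$$\bar u=Ay_i,\qquad\bar p=-\alpha Ay_i,\qquad\bar\mu_i=f_i\,dx,\qquad f_i\ge0. \tag{2.4}$$

### 2.3 Discretization

The scheme in [21] uses conforming finite elements for (1.2) and imposes (1.4) at the mesh nodes. Let $(\bar y_h,\bar u_h)$ be its solution. Theorem 3.18 and Lemma 3.16 of [21], the latter taken from [18], give

$$\|\bar u-\bar u_h\|\le C\eta_u,\qquad\|S\bar u_h-\bar y_h\|_{L^\infty(\Omega)}\le C\eta_\infty.$$

The numbers $\eta_u$ and $\eta_\infty$ are computed from the discrete solution, its multipliers and the data. Here $C$ also depends on the polynomial degree and the shape regularity. Consequently,

$$\|\bar y-\bar y_h\|_{L^\infty(\Omega)}\le\eta:=C(\eta_u+\eta_\infty). \tag{2.5}$$

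Section 4 uses only an inequality of this form, so it applies to any other method with such a bound.

## 3 The size of the free boundary

In Sects. 3.1–3.4 the dimension $n\ge2$ is arbitrary, and $A$ is either $-\Delta+1$ or $-\Delta$. On an open set $D\subset\mathbb R^n$ we consider $w\in H^2_{\rm loc}(D)\cap C(D)$ and a Radon measure $\nu\ge0$ with

$$w\ge0,\qquad q=\sigma Aw,\qquad Aq=\nu-F,\qquad w=0\ \text{ on }\operatorname{supp}\nu. \tag{3.1}$$

Here $\sigma$ is measurable, $1\le\sigma\le K$, and $|F(x)-F(x')|\le L|x-x'|^\beta$. By mollification,

$$\int qA\varphi=\int\varphi\,d\nu-\int F\varphi \tag{3.2}$$

for every continuous $\varphi\in H^2(D)$ with compact support.

In Sects. 3.1–3.3, $B_r=B_r(x)$ is a ball with $r\le1$ and $\bar B_r\subset D$, and constants depend only on $n$ and $K$. We measure the slack by

$$\omega(x,r)=r^{-n-4}\int_{B_r(x)}w.$$

### 3.1 An energy inequality

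**Lemma 3.1** *For $0<s<t\le r$,*

$$\int_{B_s}\big(|D^2w|^2+w^2+F^+w\big)\le\frac{C}{(t-s)^{n+4}}\Big(\int_{B_t}w\Big)^2+C\int_{B_t}F^-w.$$

*Proof* Denote the left-hand side by $Y(s)$. Let $s\le s'<t'\le t$ and $d=t'-s'$. Choose $\zeta\in C_c^\infty(B_{t'})$ with $0\le\zeta\le1$, $\zeta=1$ on $B_{s'}$, and $|D^k\zeta|\le Cd^{-k}$ for $k=1,2$. Then

$$A(\zeta^4w)=\zeta^4Aw+\zeta^2R_1,\qquad-\Delta(\zeta^2w)=\zeta^2Aw+R_2,$$

where $|R_1|+|R_2|\le C(d^{-1}|\nabla w|+d^{-2}w)\chi_{B_{t'}}$.

We insert $\varphi=\zeta^4w$ in (3.2). The term with $\nu$ vanishes, and Young's inequality gives

$$\frac12\int\zeta^4|Aw|^2+\int\zeta^4F^+w\le\frac{K^2}2\int R_1^2+\int_{B_t}F^-w.$$

Since $\int|D^2(\zeta^2w)|^2=\int|\Delta(\zeta^2w)|^2$, we obtain

$$Y(s')\le C\int_{B_{t'}}\big(d^{-2}|\nabla w|^2+d^{-4}w^2\big)+C\int_{B_t}F^-w.$$

For $0<\ell\le t'$, the Gagliardo–Nirenberg and Young inequalities yield

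$$\int_{B_{t'}}\big(\ell^{-2}|\nabla w|^2+\ell^{-4}w^2\big)\le C\int_{B_{t'}}|D^2w|^2+C\ell^{-n-4}\Big(\int_{B_{t'}}w\Big)^2.$$

Taking for $\ell$ a sufficiently small fixed multiple of $d$, we arrive at

$$Y(s')\le\frac12Y(t')+\frac C{(t'-s')^{n+4}}\Big(\int_{B_t}w\Big)^2+C\int_{B_t}F^-w.$$

The standard iteration over radii [14, Lemma 6.1] removes the term $\frac12Y(t')$. □

### 3.2 A criterion for activity

Where $F$ is positive, a small slack must vanish identically.

**Lemma 3.2** *There is $c_1=c_1(n,K)>0$ with the following property. If $F\ge F_0>0$ on $B_r$ and $\omega(x,r)\le c_1F_0$, then $w=0$ on $B_{r/2}$.*

*Proof* Let $r_k=\frac r2(1+2^{-k})$ and $W_k=F_0^{-1}r^{-n-4}\int_{B_{r_k}}w$. Lemma 3.1 gives

$$W_{k+1}\le C_12^{(n+4)k}W_k^2.$$

If $W_0\le c_1:=2^{-n-4}/C_1$, induction shows $W_k\le2^{-(n+4)k}W_0$. Hence $\int_{B_{r/2}}w=0$. □

The next lemma requires no sign of $F$.

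**Lemma 3.3** *Let $M=\omega(x,r)+Lr^\beta$. Then*

$$r^{-n-4}\int_{B_{r/2}}q^2\le CM^2. \tag{3.3}$$

*Moreover, $w=0$ on $B_{r/2}$ or $|F|\le CM$ on $B_r$.*

*Proof* Let $Q^2$ be the left-hand side of (3.3), $\Theta=\sup_{B_r}F^-$, and $\omega=\omega(x,r)$. Lemma 3.1 gives $Q^2\le C(\omega^2+\Theta\omega)$.

Take $0\le\varphi\in C_c^\infty(B_{r/2})$ with $\int\varphi=1$ and $\|A\varphi\|_{L^2}\le Cr^{-2-n/2}$. As $\nu\ge0$, (3.2) gives $-\int F\varphi\le CQ$. Therefore

$$\Theta\le CQ+2Lr^\beta\le C\big(\omega+\sqrt{\Theta\omega}\big)+2Lr^\beta.$$

It follows that $\Theta\le CM$ and $Q\le CM$.

If $w$ does not vanish identically on $B_{r/2}$, Lemma 3.2 shows $\inf_{B_r}F\le\omega/c_1$. Then also $\sup_{B_r}F\le CM$. □

### 3.3 Decay at scales without holes

We recall the mean value inequality for supersolutions. If $Az\ge-m$ in an open set, with a constant $m\ge0$, then

$$\frac1{|B_\rho|}\int_{B_\rho(\xi)}z\le\gamma(\rho)z(\xi)+C\rho^2m \tag{3.4}$$

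whenever $\xi$ is a Lebesgue point of $z$, $\rho\le1$, and $\bar B_\rho(\xi)$ lies in that set. Here $\gamma(\rho)\in[1,1+C\rho^2]$ is the mean over $B_\rho(0)$ of the radial solution of $A\psi=0$ with $\psi(0)=1$.

**Lemma 3.4** *Let $0<\kappa\le1/24$ and $t\ge0$. Suppose that each ball $B_{\kappa r}(\xi)$ with $\xi\in B_{r/8}$ contains a point where $w\le t$. Then*

$$\omega(x,r/8)\le C_2\Big(\kappa^2\big(\omega(x,r)+Lr^\beta\big)+tr^{-4}\Big)$$

*with $C_2=C_2(n,K)$.*

*Proof* By Lemma 3.3 we may assume $|F|\le CM$ on $B_r$, so that $Aq\ge-CM$. We apply (3.4) to $q$ with $\rho=r/4$ and use (3.3). This gives $q\ge-Cr^2M$ a.e. in $B_{r/4}$, and thus

$$Aw=q/\sigma\ge-Cr^2M\quad\text{in }B_{r/4}.$$

Given $\xi\in B_{r/8}$, choose $\xi'\in B_{\kappa r}(\xi)$ with $w(\xi')\le t$. Then $B_{\kappa r}(\xi)\subset\bar B_{2\kappa r}(\xi')\subset B_{r/4}$. Applying (3.4) to $w\ge0$ at $\xi'$, we find

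$$\int_{B_{\kappa r}(\xi)}w\le C(\kappa r)^n\big(t+\kappa^2r^4M\big).$$

The ball $B_{r/8}$ is covered by $C\kappa^{-n}$ such balls. □

### 3.4 Counting the scales

Few points of a closed set see holes at many scales. The following lemma is a form of the mean porosity estimate of [17]. We include its proof.

**Lemma 3.5** *Let $Z\subset\mathbb R^n$ be closed, $0<\kappa<1$, and $\rho_j=8^{-j}R$. For $x\in Z\cap B_R(x_0)$ let $\mathcal N(x)$ be the number of $j\ge0$ for which $B_{\rho_j}(x)$ contains a point $\xi$ with $\operatorname{dist}(\xi,Z)\ge\kappa\rho_j$. Then*

$$|\{x\in Z\cap B_R(x_0):\mathcal N(x)\ge k\}|\le Ce^{-ck}R^n\qquad\forall k>0,$$

*where $c$ and $C$ depend only on $n$ and $\kappa$.*

*Proof* Decompose $\mathbb R^n\setminus Z$ into Whitney cubes $Q$, so that $\operatorname{diam}Q\le\operatorname{dist}(Q,Z)\le4\operatorname{diam}Q$, see [22]. Let $Q^*$ be the concentric ball of radius $10\kappa^{-1}\operatorname{diam}Q$.

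If $j$ is counted by $\mathcal N(x)$, a cube containing the corresponding point $\xi$ satisfies

$$\kappa\rho_j/5\le\operatorname{diam}Q\le\rho_j,\qquad Q\subset B_{3R}(x_0),\qquad x\in Q^*.$$

Each cube arises from at most $C$ indices $j$. Hence $\mathcal N\le C\Psi$, where $\Psi=\sum_{Q\subset B_{3R}(x_0)}\chi_{Q^*}$.

Let $s\ge2$, with conjugate exponent $s'$. The uncentered maximal operator $\mathcal M$ has norm at most $Cs$ on $L^{s'}(\mathbb R^n)$. For $0\le g\in L^{s'}(\mathbb R^n)$ we get

$$\int\Psi g\le C\sum_Q\int_Q\mathcal Mg\le C\int_{B_{3R}(x_0)}\mathcal Mg\le CsR^{n/s}\|g\|_{L^{s'}}.$$

By duality and Chebyshev's inequality, the set in question has measure at most $(C's/k)^sR^n$. We take $s=k/(eC')$ if this number is at least $2$. For smaller $k$ the claim is trivial. □

We can now prove the central estimate.

**Proposition 3.6** *There is $\delta=\delta(n,K,\beta)\in(0,\frac12]$ with the following property. Let (3.1) hold, $R\le1$, and $\bar B_{3R}(x_0)\subset D$. Put*

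$$Z_r^0=\{\xi\in\bar B_{3R}(x_0):w(\xi)\le r^5\},\qquad Z_r=\{x:\operatorname{dist}(x,Z_r^0)\le r\}.$$

*For $0<r\le r_0$ there is a Borel set $E_r$ with $|E_r|\le Cr^\delta$ such that every $x\in(Z_r\cap B_R(x_0))\setminus E_r$ satisfies*

$$r^{-n}\int_{B_{2r}(x)}q^2\le Cr^{4+\beta}.$$

*Moreover, for these $x$, $w=0$ on $B_{2r}(x)$ or $|F|\le Cr^{\beta/2}$ on $B_{2r}(x)$. The constants $r_0$ and $C$ depend only on $n,K,\beta,L,R$ and a bound for $\int_{B_{3R}(x_0)}w$.*

*Proof* Fix $\kappa\le1/24$ with $32C_2\kappa^2\le1$, and let $\rho_j=8^{-j}R$. Let $j_*$ be the largest index with $\rho_{j_*}\ge2r/\kappa$. Then $48r\le\rho_{j_*}<16r/\kappa$. We apply Lemma 3.5 to $Z_r$ with parameter $\kappa/2$ and set

$$E_r=\Big\{x\in Z_r\cap B_R(x_0):\ \mathcal N(x)\ge\frac{\beta j_*}{2(n+5)}\Big\}.$$

Since $8^{-j_*}\le Cr$, that lemma gives $|E_r|\le Cr^\delta$ with $\delta=\delta(n,K,\beta)>0$. We may assume $\delta\le\frac12$.

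Let $x\in(Z_r\cap B_R(x_0))\setminus E_r$, and define

$$X_j=\max\big(\rho_j^{-\beta}\omega(x,\rho_j),\ L,\ 16C_2\big).$$

Because $w\ge0$, we always have $X_{j+1}\le8^{n+5}X_j$.

Suppose that $j<j_*$ is not counted by $\mathcal N(x)$. Then every $\xi\in B_{\rho_j}(x)$ satisfies

$$\operatorname{dist}(\xi,Z_r^0)<\kappa\rho_j/2+r\le\kappa\rho_j.$$

Lemma 3.4 applies on $B_{\rho_j}(x)$ with $t=r^5\le\rho_j^{4+\beta}$ and yields

$$\rho_{j+1}^{-\beta}\omega(x,\rho_{j+1})\le8C_2(2\kappa^2X_j+1)\le X_j.$$

Thus $X_{j+1}\le X_j$ for all these indices. Consequently,

$$X_{j_*}\le8^{(n+5)\mathcal N(x)}X_0\le8^{\beta j_*/2}X_0\le Cr^{-\beta/2}.$$

It follows that $\omega(x,4r)\le C\omega(x,\rho_{j_*})\le Cr^{\beta/2}$. Lemma 3.3 on $B_{4r}(x)$ gives both assertions. □

### 3.5 The dimension bound

We return to the control problem and define

$$Z_r^i=\{x\in\Omega:\operatorname{dist}(x,\{w_i\le r^5\})\le r\}.$$

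**Corollary 3.7** *Let $\delta=\delta(n,K,\beta)$, with $K$ from Lemma 2.4. For $0<r\le r_0$ there are Borel sets $E_r^i$ with $|E_r^i|\le Cr^\delta$ such that every $x\in Z_r^i\setminus E_r^i$ satisfies*

$$r^{-n}\int_{B_{2r}(x)}q_i^2\le Cr^{4+\beta}, \tag{3.5}$$

$$B_{2r}(x)\subset\Lambda_i\qquad\text{or}\qquad|f_i|+w_i\le Cr^{\beta/2}\ \text{ on }B_{2r}(x). \tag{3.6}$$

*Proof* By Lemma 2.4, $w_i$ solves (3.1) outside the other active set, with $\nu=\bar\mu_i/\alpha$ and $F=(f_i+w_i)/\alpha\in C^{0,\beta}(\bar\Omega)$.

For $x\in Z_r^i$ we have $w_i\le r^5+Cr^{1/2}$ on $B_{2r}(x)$. For small $r$, the set $Z_r^i$ is therefore covered by a bounded number of balls $B_R(x_0)$ with $w_i(x_0)\le\tau/2$. By Lemma 2.2, Proposition 3.6 applies to each of them. □

**Theorem 3.8** *Let Assumptions 1 and 2 hold, let $i\in\{a,b\}$, and let $\delta>0$ be as in Corollary 3.7.*

(i) *For $0<r\le r_0$,*

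$$\big|\{\operatorname{dist}(\cdot,\partial\Lambda_i)\le r\}\cup\{0<w_i\le r^5\}\big|\le Cr^\delta+m_i(Cr^{\beta/2}).$$

*Under (1.7), the upper Minkowski dimension of $\partial\Lambda_i$ is therefore at most $n-\min(\delta,\theta\beta/2)$.*

(ii) *The set $\partial\Lambda_i\cap\{f_i\ne0\}$ has Hausdorff dimension at most $n-\delta$.*

(iii) *Every multiplier from Theorem 2.1 has the form*

$$\bar\mu_i=f_i\chi_{\Lambda_i}\,dx+\mu_i^s,$$

*where $\mu_i^s\ge0$ is carried by a subset of $\partial\Lambda_i$ of Hausdorff dimension at most $n-\delta$.*

*Without control constraints, $\delta$ depends only on $n$ and $\beta$.*

*Proof* (i) A point $x$ of the set on the left belongs to $Z_r^i$, and $B_{2r}(x)\not\subset\Lambda_i$. By (3.6), $x\in E_r^i$ or $|f_i(x)|\le Cr^{\beta/2}$.

(ii) Fix $k\in\mathbb N$. For small $r$, the same argument places the $r$-neighborhood of $\partial\Lambda_i\cap\{|f_i|\ge1/k\}$ inside $E_r^i$. This compact set thus has upper Minkowski dimension at most $n-\delta$. We take the union over $k$.

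(iii) Let $\Sigma_r=\{x\in\Lambda_i:B_r(x)\subset E_r^i\}$. A maximal $2r$-separated subset of $\Sigma_r$ has at most $Cr^{\delta-n}$ points. Hence

$$\Sigma=\bigcap_{l}\bigcup_{k\ge l}\Sigma_{2^{-k}}$$

has Hausdorff dimension at most $n-\delta$.

Let $x\in\Lambda_i\setminus\Sigma$ and $r=2^{-k}$ with $k$ large. Then $B_r(x)$ contains a point of $Z_r^i\setminus E_r^i$. By (3.5), $r^{-n}\int_{B_r(x)}q_i^2\le Cr^{4+\beta}$. Let $\varphi_r$ be the standard mollifier of radius $r$ centered at $x$. Equation (2.3) gives

$$\int\varphi_r\,d\bar\mu_i=\int(f_i+w_i)\varphi_r+\alpha\int q_iA\varphi_r=f_i(x)+O(r^{\beta/2}).$$

By the differentiation theorem for measures, the left-hand side tends to the density of the absolutely continuous part at Lebesgue-almost every point. It tends to infinity at almost every point with respect to the singular part. So the density equals $f_i$ a.e. on $\Lambda_i$, and the singular part is carried by $\Sigma$. By (2.4), the singular part does not charge the interior of $\Lambda_i$. □

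Solutions of the biharmonic obstacle problem have the properties listed in the next statement, see [10,13].

**Corollary 3.9** *Let $D\subset\mathbb R^n$ be open, $n\ge2$, and $\psi\in C^{4,\beta}_{\rm loc}(D)$. Let $z\in H^2_{\rm loc}(D)\cap C(D)$ satisfy $z\ge\psi$, $\Delta^2z\ge0$, and $\Delta^2z=0$ in $\{z>\psi\}$. Then $D\cap\partial\{z=\psi\}\cap\{\Delta^2\psi\ne0\}$ has Hausdorff dimension at most $n-\delta(n,1,\beta)$.*

*Proof* Locally, $w=z-\psi$ solves (3.1) with $A=-\Delta$, $\sigma=1$, $\nu=\Delta^2z$ and $F=\Delta^2\psi$. We apply Proposition 3.6 as in the proof of Theorem 3.8(ii). □

## 4 A-posteriori error estimates for the active sets

Let $y_h\in C(\bar\Omega)$ and $\eta>0$ satisfy $\|\bar y-y_h\|_{L^\infty(\Omega)}\le\eta$, as in (2.5). Put $w_{a,h}=y_h-y_a$ and $w_{b,h}=y_b-y_h$. The outer enclosure is

$$O_{i,h}=\{x\in\Omega:w_{i,h}(x)\le\eta\}.$$

Let $c_*=c_1(n,K)/(\alpha|B_1|)$. This number depends only on the data. A closed ball $\bar B_r(x)\subset\Omega$ with $r\le1$ is called *certified* if

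$$f_*:=\min_{\bar B_r(x)}f_i>0\qquad\text{and}\qquad\max_{\bar B_r(x)}w_{i,h}+\eta\le\min(\tau,\,c_*f_*r^4). \tag{4.1}$$

The inner enclosure $I_{i,h}$ is the union of the balls $B_{r/2}(x)$ over all certified balls.

**Theorem 4.1** *Let Assumptions 1 and 2 hold, and let $\|\bar y-y_h\|_{L^\infty(\Omega)}\le\eta$.*

(i) *We have $I_{i,h}\subset\Lambda_i\subset O_{i,h}$. On $I_{i,h}$ the exact control, adjoint state and multiplier are given by (2.4).*

(ii) *For $\eta\le\eta_0$, where $\eta_0>0$ depends only on the data,*

$$|O_{i,h}\setminus I_{i,h}|\le C\eta^{\delta/5}+m_i(C\eta^{\beta/10}).$$

*Under (1.7), the right-hand side is at most $C\eta^{\min(\delta/5,\,\theta\beta/10)}$.*

(iii) *Suppose that $f_i\ge f_0>0$ on $\Lambda_i$. For small $\eta$, the set $I_{i,h}$ contains every $x\in\Lambda_i$ with $\operatorname{dist}(x,\partial\Lambda_i)>(2\eta/(c_*f_0))^{1/4}$.*

*Proof* (i) The second inclusion is immediate. On a certified ball we have $w_i\le\tau$, so the other state constraint is inactive in a neighborhood of the ball. There (3.1) holds with $F=(f_i+w_i)/\alpha$, and $F\ge f_*/\alpha$ on the ball. By (4.1), $\omega(x,r)\le c_1f_*/\alpha$. Lemma 3.2 gives $B_{r/2}(x)\subset\Lambda_i$. Since $I_{i,h}$ is open, (2.4) applies.

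For the other two claims, note that $w_{i,h}\le\eta$ on $\Lambda_i$. Hence a ball $\bar B_r(x)\subset\Lambda_i$ with $r\le1$ is certified as soon as

$$2\eta\le\min(\tau,\,c_*f_*r^4). \tag{4.2}$$

This proves (iii).

(ii) Let $r=(2\eta)^{1/5}$, so that $O_{i,h}\subset\{w_i\le r^5\}\subset Z_r^i$. Let $x\in O_{i,h}\setminus E_r^i$ satisfy $|f_i(x)|>C_3r^{\beta/2}$, where $C_3$ is a large constant.

By (3.6), $B_{2r}(x)\subset\Lambda_i$. By (2.4), $f_i(x)$ is positive. Hölder continuity then gives $f_i\ge r^{\beta/2}$ on $\bar B_r(x)$. For small $r$ we have $r^5\le\min(\tau,c_*r^{4+\beta/2})$. Thus (4.2) holds and $x\in I_{i,h}$. We have shown

$$O_{i,h}\setminus I_{i,h}\subset E_r^i\cup\{|f_i|\le C_3r^{\beta/2}\},$$

and the claim follows. □

*Remark 4.2* The test (4.1) contains no component of the exact solution, and its validity does not depend on the convergence of discrete multipliers. Like the constant in (2.5), the constant $c_*$ has not been evaluated numerically.

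## 5 Convergence order on locally refined meshes

Let $\mathcal T_0$ be a conforming triangulation of $\Omega$ that satisfies the matching condition of [23]. We refine by bisection and use the closure estimate [23, Theorem 6.1]. It states that, after any sequence of markings and conforming refinements, the number of added cells is at most a constant times the total number of marked cells. In this section constants may depend on $\mathcal T_0$.

Let $\mathcal T_j$ be the set of all cells of generation $j$. They are uniformly shape regular, with diameters comparable to $h_j=2^{-j/n}$. For a cell $T$ put

$$e_T(z)=\min_{\pi\in\mathbb P_2}\|z-\pi\|_{L^2(T)},\qquad e_T=e_T(v)+e_T(\bar u).$$

Given a mesh $\mathcal T$, let $\Pi$ be the $L^2$-projection onto the discontinuous piecewise quadratics. We consider the problem

$$\min J(S\Pi u,u)\quad\text{subject to}\quad u\in U_{ad},\quad y_a\le S\Pi u\le y_b\ \text{ in }\Omega. \tag{5.1}$$

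Its states lie in a space of dimension $O(\#\mathcal T)$. The state equation and the constraints are treated exactly.

The first lemma uses only that the multipliers are measures. Let $G_x\in L^2(\Omega)$ be the Green function, so that $(Sz)(x)=(G_x,z)$.

**Lemma 5.1** *Let $z$ be $v$, $\bar u$, or $G_x$ with $\operatorname{dist}(x,\Gamma)\ge R$. Then*

$$\sum_{T\in\mathcal T_j}e_T(z)\le Ch_j^{2-n/2}.$$

*Proof* We first show that $z$ has a compactly supported extension to $\mathbb R^n$ whose Laplacian is a measure of total variation at most $C$. For $v$, we extend $p_0$ from Lemma 2.3 to $H^2(\mathbb R^n)$ and multiply by a cut-off function. The same works for $G_x$, since $G_x-\Phi(\cdot-x)$ is bounded in $H^2(\Omega)$.

For a constant $k$, mollification and convexity give Kato's inequality $\Delta(v-k)^\pm\ge-|\Delta v|$. Hence $\Delta(v-k)^\pm+|\Delta v|$ is a nonnegative measure. Testing with a cut-off function bounds its local mass. As $\bar u=v-(v-u_b)^++(v-u_a)^-$, where terms with infinite bounds are omitted, $\bar u$ has the required extension too.

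Thus $z=\Phi_0*\mathfrak m$, where $\Phi_0$ is the Newtonian kernel and $|\mathfrak m|(\mathbb R^n)\le C$. By Minkowski's inequality it suffices to treat $z=\Phi_0(\cdot-\xi)$.

Let $h=h_j$. Boundedly many cells have distance at most $h$ from $\xi$. On each of them, subtracting a constant gives $e_T(z)\le Ch^{2-n/2}$. On the others, Taylor's formula gives

$$e_T(z)\le Ch^{3+n/2}\operatorname{dist}(\xi,T)^{-n-1}.$$

These terms sum to at most $Ch^{2-n/2}$. □

By Sect. 3, the function $v$ has more than two derivatives at most points.

**Lemma 5.2** *For small $\rho>0$ there is $\Omega_\rho\subset\{x\in\Omega:\operatorname{dist}(x,\Gamma)\ge\rho\}$ with $|\Omega\setminus\Omega_\rho|\le C\rho^\delta$ such that*

$$\min_{\pi\in\mathbb P_2}k^{-n/2}\|v-\pi\|_{L^2(B_k(x))}\le C\rho^{-3}k^{2+\beta/2}\qquad\forall x\in\Omega_\rho,\ 0<k\le\rho/8.$$

*Proof* We remove from $\{\operatorname{dist}(\cdot,\Gamma)\ge\rho\}$ all sets $E_r^i$ with $r=2^{-l}\rho$, $l\ge0$. The measure bound follows from Corollary 3.7.

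Let $x\in\Omega_\rho$ and $d=\operatorname{dist}(x,\Lambda_a\cup\Lambda_b)$. If $d\ge\rho$, then $\alpha Av=y_d-\bar y$ in $B_\rho(x)$. Since $v$ is bounded, the interior Schauder estimate bounds the $C^{0,\beta/2}$-seminorm of $D^2v$ on $B_{\rho/2}(x)$ by $C\rho^{-3}$. This proves the claim in that case.

Otherwise, choose $i$ with $d=\operatorname{dist}(x,\Lambda_i)$, and choose $r=2^{-l}\rho$ with $r/2<\max(d,8k)\le r$. Then $x\in Z_r^i\setminus E_r^i$. As $Ay_i\in C^{2,\beta}(\bar\Omega)$, it is enough to approximate $q_i$. If $d\le8k$, then $r<16k$, and by (3.5) the zero polynomial suffices.

If $d>8k$, then $k<r/8$ and $B_{r/2}(x)$ meets neither active set. In this ball $\alpha Aq_i=-(f_i+w_i)$, and the second alternative of (3.6) holds. The scaled Schauder estimate bounds the $C^{0,\beta/2}$-seminorm of $D^2q_i$ on $B_{r/4}(x)$ by

$$C\Big(r^{-2-\beta/2-n/2}\|q_i\|_{L^2(B_{r/2}(x))}+r^{-\beta/2}\|f_i+w_i\|_{L^\infty(B_{r/2}(x))}+\|f_i+w_i\|_{C^{0,\beta}(\bar\Omega)}\Big).$$

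By (3.5) and (3.6), this is at most $C$. Taylor's formula completes the proof. □

**Lemma 5.3** *There is $t\in(0,\frac{2n}{n+4})$ such that $\sum_{j\ge0}\sum_{T\in\mathcal T_j}e_T^{\,t}<\infty$.*

*Proof* Let $h=h_j$ be small, $\vartheta=\beta/24$, $\rho=h^\vartheta$ and $k=h^{1-\vartheta}$. Then $k\le\rho/8$ and $\rho^{-3}k^{2+\beta/2}\le h^{2+\beta/4}$.

Choose a maximal $k/2$-separated set $\{x_l\}$ in $\Omega_\rho$. It has at most $Ck^{-n}$ points. Let $\pi_l$ be the polynomial from Lemma 5.2 for $B_k(x_l)$. Every cell of $\mathcal T_j$ that meets $\Omega_\rho$ lies in one of these balls, and we assign it to one such ball. We call this cell *good* if $P(\pi_l)$ is a polynomial on it. All other cells of $\mathcal T_j$ are *bad*. Since $P$ is nonexpansive,

$$\sum_{T\text{ good}}e_T^2\le4\sum_l\|v-\pi_l\|_{L^2(B_k(x_l))}^2\le Ch^{4+\beta/2}. \tag{5.2}$$

The cells that miss $\Omega_\rho$ have total volume at most $Ch^{\vartheta\delta}$. A bad cell assigned to $B_k(x_l)$ contains a zero of a nonzero polynomial $\pi\in\{\pi_l-u_a,\pi_l-u_b\}$. On that cell, $|\pi|\le C(h/k)\sup_{B_k(x_l)}|\pi|$.

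The Remez inequality [8] states that a nonzero $\pi\in\mathbb P_2$ satisfies

$$|\{x\in B:|\pi(x)|\le\varepsilon\sup\nolimits_B|\pi|\}|\le C\varepsilon^{1/2}|B|$$

on every ball $B$. Hence the assigned bad cells have total volume at most $Ch^{\vartheta/2}$. As $\delta\le\frac12$, there are at most $Ch^{\vartheta\delta-n}$ bad cells altogether.

Let $0<t<1$. Hölder's inequality, together with (5.2) and Lemma 5.1, gives

$$\sum_{T\text{ good}}e_T^{\,t}\le Ch^{t(2+n/2)-n+t\beta/4},\qquad\sum_{T\text{ bad}}e_T^{\,t}\le Ch^{t(2+n/2)-n+\vartheta\delta(1-t)}.$$

At $t=2n/(n+4)<1$ we have $t(2+n/2)=n$, so both exponents are positive. They remain positive for a slightly smaller $t$. We sum over $j$. □

**Theorem 5.4** *Let Assumptions 1 and 2 hold. There is $s>2/n$ such that, for every sufficiently large $N$, some conforming bisection mesh $\mathcal T$ with $\#\mathcal T\le CN$ has the following properties. Problem (5.1) has a unique solution $u_{\mathcal T}$, and*

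$$\|\bar u-\Pi\bar u\|+\|\bar p-\Pi\bar p\|+\|\bar u-u_{\mathcal T}\|\le CN^{-s}.$$

*Proof* Take $t$ from Lemma 5.3. Set $s_0=1/t-1/2>2/n$ and $\varepsilon=N^{-1/t}$. Let $j_0$ be the least integer with $2^{j_0}\ge N$.

We use the thresholding construction of [4]: we mark and refine as long as some cell has $e_T>\varepsilon$ or generation less than $j_0$. By Lemma 5.3, at most $CN$ cells are ever marked. The closure estimate gives $\#\mathcal T\le CN$ for the final mesh, and therefore

$$\|\bar u-\Pi\bar u\|+\|\bar p-\Pi\bar p\|\le CN^{1/2}\varepsilon=CN^{-s_0}. \tag{5.3}$$

Next we construct a feasible control for (5.1). Suppose that $w_i(x)\le\tau/2$ for some $i$. Lemmas 2.2 and 5.1 give

$$|S(\bar u-\Pi\bar u)(x)|\le\sum_{T\in\mathcal T}e_T(G_x)e_T(\bar u)\le C\varepsilon\sum_{j\ge j_0}h_j^{2-n/2}\le CN^{-2/n-s_0}=:\xi_N.$$

At all other points, $S\Pi\bar u$ satisfies (1.4) for large $N$, by (5.3). So $S\Pi\bar u$ violates the bounds by at most $\xi_N$. Moreover, $\Pi\hat u\to\hat u$ in $L^2(\Omega)$, so $S\Pi\hat u$ has slack at least $\tau/2$ for large $N$.

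As in [21, Lemma 3.1], the control $\tilde u=(1-\lambda)\bar u+\lambda\hat u$ with $\lambda=2\xi_N/\tau$ is then feasible. By strict convexity and coercivity, $u_{\mathcal T}$ exists and is unique. Duality and $H^2$-regularity give $\|S(\bar u-\Pi\bar u)\|\le Ch_{j_0}^2\|\bar u-\Pi\bar u\|$. With $y_{\mathcal T}=S\Pi u_{\mathcal T}$ we obtain

$$J(y_{\mathcal T},u_{\mathcal T})-J(\bar y,\bar u)\le J(S\Pi\tilde u,\tilde u)-J(\bar y,\bar u)\le C\big(\lambda+\|S(\bar u-\Pi\bar u)\|\big)\le CN^{-2/n-s_0}.$$

For a lower bound we test (2.1) with $y_{\mathcal T}-\bar y$. Since $y_{\mathcal T}$ satisfies (1.4),

$$(\bar y-y_d,y_{\mathcal T}-\bar y)\ge(\bar p,\Pi u_{\mathcal T}-\bar u)=(\bar p,u_{\mathcal T}-\bar u)-(\bar p-\Pi\bar p,u_{\mathcal T}-\Pi\bar u).$$

We expand $J$ and use (2.2), (5.3) and Young's inequality to get

$$J(y_{\mathcal T},u_{\mathcal T})-J(\bar y,\bar u)\ge\frac\alpha4\|u_{\mathcal T}-\bar u\|^2-CN^{-2s_0}.$$

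The two bounds prove the theorem with $s=1/n+s_0/2$. □

*Remark 5.5* Theorem 5.4 needs neither (1.7) nor any assumption on the sets where the control bounds are active. Its meshes are built from the exact solution. We do not claim that an estimator-driven algorithm finds them.

## 6 Examples

### 6.1 Example 1

The zero set of $f_i$ cannot be omitted from Theorem 3.8(i) and (ii), even for smooth data and constant bounds.

Let $\mathcal C\subset\Omega$ be compact and nowhere dense with $|\mathcal C|>0$. Choose $\phi\in C_c^\infty(\Omega)$ with $0\le\phi\le1$ and $\{\phi=1\}=\mathcal C$. Set

$$y_b=-y_a=1,\qquad u_b=-u_a=2+\|A\phi\|_{L^\infty(\Omega)},\qquad y_d=\phi+\alpha A^2\phi.$$

Assumptions 1 and 2 hold with $\hat u=0$. The optimality system is solved by

$$\bar y=\phi,\qquad\bar u=A\phi,\qquad\bar p=-\alpha A\phi,\qquad\bar\mu_a=\bar\mu_b=0.$$

By convexity this is the optimal solution. The boundary $\partial\Lambda_b=\mathcal C$ has positive measure.

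### 6.2 Example 2

The second test problem of [21] has $\Omega=(0,1)^2$, $\alpha=10^{-3}$, and

$$y_d=10(1-x_1-x_2)^3,\qquad y_a=-0.35,\quad y_b=0.4,\qquad u_a=-25,\quad u_b=20.$$

Its exact solution is not known, but all our hypotheses can be read off the data. Condition (1.5) is evident, and $\hat u=0$ is a Slater point. The functions

$$f_a=-0.35035-y_d,\qquad f_b=y_d-0.4004$$

vanish along straight segments on which their gradients are nonzero. So (1.7) holds with $\theta=1$.

Both boundaries $\partial\Lambda_a$ and $\partial\Lambda_b$ therefore have upper Minkowski dimension less than two. The area between the enclosures of Sect. 4 is bounded by a positive power of the error bound (2.5).

## 7 Conclusion

Under Assumptions 1 and 2, the boundary of the state-active set has dimension less than $n$ away from the zeros of $f_i$. For non-degenerate data, a computable error bound for the state locates the active set up to an algebraically small volume. Without non-degeneracy, the same estimate determines the absolutely continuous part of the multipliers and gives an order above $N^{-2/n}$ for the discretization (5.1) on suitable meshes.

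The gains $\delta$ and $s-2/n$ produced by the proof are small, and we have not computed them. We leave open whether the dimension bound can be improved to $n-1$.
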